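# When Noisy First-Order Bayesian Networks Need No Bound on Causal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Laskey's existence theorem for multi-entity Bayesian networks requires every random variable to have bounded causal depth. This paper proves a stronger existence theorem for countable acyclic networks of discrete variables. It permits infinite ancestor chains together with discontinuous dependence on infinitely many parents. Two conditions suffice, and they need hold only far enough along each infinite chain: the local distributions are functions of finitely many counts of bounded-size patterns, and the parents change no probability by more than a constant factor. The second condition can be relaxed to allow summable exceptions. For Boolean variables with such counting rules, the relaxed condition identifies exactly the ranges of local probabilities that guarantee existence on every acyclic graph.

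Nested quantifiers are treated for Boolean variables with probabilities bounded away from 0 and 1, over a fixed countably infinite background structure. Each such structure has exactly one of two properties. Either every acyclic first-order theory of this kind has a joint distribution, or finitely many formulas over fair coins define a prior that gives positive probability to every satisfiable sentence about a binary relation. The ordered rationals have the first property and the ordered integers have the second.

**Keywords:** Bayesian network, multi-entity Bayesian network, existence theorem, infinite ancestor chain, quantifier elimination, Yablo's paradox

## 1 Introduction

A first-order Bayesian language describes infinitely many random variables through local distributions. Such a description is useful only if some joint distribution agrees with all of them. For multi-entity Bayesian networks (MEBN), the guarantee is Theorem 1 of Laskey (2006). It assumes that the dependency graph is acyclic and that the ancestor chains of each variable have bounded length. The second assumption excludes, for example, a process with no first time step.

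The assumption cannot simply be deleted. Let $X_n$ be true exactly when every $X_m$ with $m>n$ is false. The graph is acyclic, but no assignment satisfies all the equations (Yablo, 1993). The standard general theorems avoid this example in one of two ways. They forbid infinite ancestor chains (Wu et al., 2018), or they require finite or continuous dependence on the parents (Pfeffer and Koller, 2000; Keane, 1972). A quantifier over infinitely many parents is discontinuous, so neither approach covers quantification over an infinite past.

This paper obtains existence from a condition on the probabilities instead. Theorem 1 applies to local distributions that depend on counts of patterns, as the influence counts of MEBN do. If their likelihood ratios are bounded, any acyclic graph is allowed, including Yablo's. The hypotheses concern only the tails of infinite ancestor chains, so Laskey's theorem is a special case. Theorem 3 shows that, for Boolean variables, the numerical hypothesis is the weakest possible one stated in terms of the ranges of the local probabilities.

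Nested quantifiers can restore the paradox even when all local probabilities are 1/3 or 2/3. For Boolean theories with probabilities bounded away from 0 and 1, Theorem 5 determines the background structures over which this can happen. They are exactly the structures over which fair coins can generate a prior with the property in Laskey's Theorem 6, namely positive probability for every satisfiable sentence.

Section 2 fixes terminology. Section 3 states the existence theorem and its limits, and Section 4 treats nested quantifiers. Section 5 compares the results with earlier work, and Section 6 summarizes. The proofs are collected in the appendix.

## 2 Infinite Bayesian Networks

***Definition 1:*** A *network* consists of a countable acyclic directed graph on a set $V$ of variables and, for each $v\in V$:

1a. a nonempty finite or countable set $S_v$ of values;

1b. a *local distribution* $\kappa_v(\cdot\mid x)$ on $S_v$, which is measurable in $x\in\prod_w S_w$ and depends only on the values of the parents of $v$.

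Let $\mathrm{nd}(v)$ be the set of variables other than $v$ and its descendants. A *joint distribution* is a probability measure $\mu$ on $\prod_w S_w$ such that, for all $v$ and $a$,

$$\mu(X_v=a\mid X_{\mathrm{nd}(v)})=\kappa_v(a\mid X)\quad\text{almost surely.}\tag{1}$$

■

This is the notion of representation used by Wu et al. (2018). It requires both the local distributions and the conditional independences of the graph.

An *infinite ancestor chain* is a sequence $v_0\leftarrow v_1\leftarrow\cdots$ in which each variable is followed by one of its parents. A variable is *well-founded* if no such chain starts at it.

A simple MEBN theory determines a network. Its variables are the random variable instances, and context variables count as parents. As in Laskey's proof, her condition 3e extends each local distribution from finite partial worlds to complete assignments. Her depth condition 7b makes every variable well-founded.

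## 3 Counting Rules and the Existence Theorem

### 3.1 Counting Rules

A *literal* is a pair $(v,a)$ with $a\in S_v$. A *pattern* $t$ is a finite set of literals on distinct variables. It *holds* in $x$ if $x_v=a$ for every $(v,a)\in t$. This event is written $[t]$.

***Definition 2:*** A *count of width* $k$ is a function

$$N(x)=|\{i\in I: x\in[t_i]\}|\in\{0,1,\dots,\infty\},$$

where $(t_i)_{i\in I}$ is a countable family of patterns of size at most $k$, with repetitions allowed. A local distribution $\kappa_v$ is a *counting rule* if, for each value $a$, the probability $\kappa_v(a\mid\cdot)$ is a function of finitely many counts on the parents of $v$. ■

The function is arbitrary, and the counts and their widths may vary with $v$ and $a$. A counting rule can ask whether a pattern ever occurs, whether it occurs infinitely often, or whether it occurs more often than another. It need not stabilize along finite partial worlds, as Laskey's condition 3e demands.

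Influence counts, taken over the whole world, are counts in this sense. Each binding of the ordinary variables inspects a bounded number of random variables, so each configuration is a disjoint union of patterns of bounded size. This remains true after connectives, equality and function composition are substituted into the local distributions that use them.

### 3.2 The Existence Theorem

Fix an assignment $z$ to the well-founded variables. Write $l_v(a)$ and $u_v(a)$ for the infimum and supremum of $\kappa_v(a\mid x)$ over all $x$ that extend $z$.

***Definition 3:*** A set $Q$ of variables that are not well-founded is *admissible* if, for every $z$, one of the following holds with $z$ held fixed.

3a. Each $v\in Q$ has finitely many values, and $\kappa_v$ is continuous in the product topology.

3b. Each $\kappa_v$ with $v\in Q$ is a counting rule, and for some $C\ge1$,

$$\sum_{\substack{v\in Q,\ a\in S_v\\ u_v(a)>C\,l_v(a)}}u_v(a)<\infty.\tag{2}$$

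The constant $C$ may depend on $z$. ■

Condition (2) says that the parents change probabilities by a factor of at most $C$, apart from outcomes whose largest probabilities have a finite sum. Variables may have infinitely many values, and probabilities may be arbitrarily small. Because $z$ is fixed first, well-founded context variables may act deterministically.

***Theorem 1:*** Suppose a network has a countable family of admissible sets such that every infinite ancestor chain has a tail contained in one of them. Then the network has a joint distribution. ■

If there are no infinite chains, the hypothesis is vacuous. This gives Laskey's Theorem 1, and also the existence part of the theorem of Wu et al. for countable discrete networks. Condition 3a gives the classical continuous case. The main new case is 3b.

Let $\rho(v)\in[1,\infty]$ be the least constant such that $\kappa_v(a\mid x)\le\rho(v)\,\kappa_v(a\mid x')$ for all $a,x,x'$, with $\rho(v)=\infty$ if no finite constant works.

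***Corollary 2:*** Suppose every infinite ancestor chain has a tail on which the local distributions are counting rules and $\rho$ is bounded. Then the network has a joint distribution. ■

To see this, let the $m$th admissible set consist of the variables that are not well-founded, have counting rules, and satisfy $\rho\le m$.

As an example, let *Fails*$(m,t)$ be defined for countably many machines $m$ and all integer days $t$. Choose any base rates $0<q(m,t)\le1/4$. Let the rate double if two machines have ever failed on the same earlier day. No variable is well-founded, and every local distribution is discontinuous. Since $\rho\le2$, a joint distribution exists.

### 3.3 Necessity of the Hypotheses

***Theorem 3:*** Let $0\le\alpha_n\le\beta_n\le1$ for $n\in\mathbb N$. The following are equivalent.

(i) Every network on Boolean variables $X_0,X_1,\dots$ whose local distributions are counting rules with $\alpha_n\le\kappa_n(1\mid\cdot)\le\beta_n$ has a joint distribution.

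(ii) For some $C\ge1$,

$$\sum_{n:\ \beta_n>C\alpha_n}\beta_n\;+\sum_{n:\ 1-\alpha_n>C(1-\beta_n)}(1-\alpha_n)<\infty.$$

When (ii) fails, there is a counterexample in which each local distribution tests only whether some parent is true. ■

The requirement that each count have finite width is also needed.

***Proposition 4:*** There is a Boolean network with no joint distribution in which every local probability is 1/3 or 2/3. Each local distribution tests only whether, in a given family of finite groups of parents, some group is entirely true. ■

## 4 Nested Quantifiers and Representation Power

The test in Proposition 4 has the form $\exists\forall$. Whether such a construction can be expressed depends on the fixed relations available to the modeler.

Let $A$ be a countably infinite structure in a countable language with equality, called the *skeleton*. Add countably many *random* relation symbols of each positive arity. An *atom* is an expression $R(\bar a)$ with $R$ random and $\bar a$ in $A$. A *world* assigns truth values to all atoms. Formulas and sentences may use the symbols of $A$, the random symbols, and elements of $A$ as parameters.

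***Definition 4:*** A probability measure on worlds is *noisy* if there are $\varepsilon>0$ and a linear order on the atoms such that each atom takes each value with conditional probability at least $\varepsilon$ given its predecessors. A set of worlds is *negligible* if it is null under every noisy measure. A sentence is *local* if it agrees, outside a negligible set, with a Boolean function of finitely many atoms. ■

The measure $\lambda$ under which the atoms are independent fair coins is noisy.

***Definition 5:*** A *noisy first-order theory* over $A$ is a network on the atoms of some set of random symbols such that:

5a. all local probabilities lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$;

5b. each local distribution agrees, outside a negligible set, with a function of the truth values of finitely many sentences whose random symbols belong to that set.

The theory is *finite* if it has finitely many random symbols and, for each symbol $R$, one function and one list of formulas $\varphi_i(\bar x)$, evaluated at $\bar a$, serve for all atoms $R(\bar a)$. ■

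The graph of such a theory is acyclic by Definition 1 and is otherwise unrestricted.

***Definition 6:*** A fixed relation on $A$ is *coin-definable* if some formula defines it in every world outside a negligible set. A *clock* is a finite-to-one map $r:D\to\mathbb N$, with $D\subseteq A$ infinite, such that $\{(d,d')\in D^2:r(d)\le r(d')\}$ is coin-definable. ■

***Definition 7:*** Let $L$ be a finite first-order language. A *fair-coin prior* for $L$ over $A$ is a finite list of formulas that, in $\lambda$-almost every world, define an $L$-structure on a nonempty subset of $A$. It is *universal* if every satisfiable $L$-sentence holds in this structure with positive probability. ■

A fair-coin prior uses only the skeleton, independent coins, connectives and quantifiers.

***Theorem 5:*** For every skeleton $A$, the following are equivalent.

(a) Every noisy first-order theory over $A$ has a joint distribution.

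(b) Every finite noisy first-order theory over $A$ has a joint distribution.

(c) Every sentence is local.

(d) $A$ has no clock.

(e) There is no universal fair-coin prior over $A$ for the language with one binary relation.

If $A$ has a clock, then every finite language $L$ has a fair-coin prior over $A$ with a stronger property. Each consistent set of $L$-sentences enumerated by an $n$-bit program holds in its entirety with probability at least $2^{-2n-1}$. ■

Call $A$ *uniformly finite* if, for each formula $\alpha(x,\bar y)$ of its own language, the finite sets of the form $\{a:\alpha(a,\bar b)\}$ have bounded size.

***Corollary 6:*** Conditions (a)–(e) hold in each of the following cases.

(i) $A$ is uniformly finite.

(ii) For every finite $F\subseteq A$, only finitely many elements have finite orbit under the automorphisms that fix $F$ pointwise. ■

The usual quantifier eliminations show that $(\mathbb Q,<)$, $(\mathbb Z,\mathrm{succ})$ and $(\mathbb Z,+)$ are uniformly finite. In contrast, $(\mathbb Z,<)$ has the clock $r(d)=d$ on the nonnegative integers. Thus a noisy theory over $(\mathbb Q,<)$ may quantify freely over its whole past, while one over $(\mathbb Z,<)$ may have no joint distribution.

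## 5 Related Work on Infinite Probabilistic Models

The closest general existence theorem is that of Wu et al. (2018). It assumes a well-founded graph. It also gives uniqueness and covers uncountable graphs and general value spaces, which are not treated here. Contingent Bayesian networks (Milch et al., 2005) allow cycles and infinite chains when only finitely many ancestors are active in each context. That result and Theorem 1 do not contain each other. Pfeffer and Koller (2000) allow infinite chains with finite parent sets, and Singla and Domingos (2007) assume local finiteness in undirected models.

For stationary processes, existence with continuous kernels is classical (Keane, 1972). Gallo and Paccaut (2013) and Ferreira et al. (2019) allow kernels whose discontinuity sets are suitably small. A counting rule may be discontinuous everywhere, and Theorem 1 assumes no stationarity.

Work on deterministic paradoxes asks which graphs admit a solution for all Boolean rules (Rabern et al., 2013). Zeng (2026) shows that excluding a finitary Yablo minor suffices for acyclic graphs with countably many ends, but not in general. Corollary 2 restricts the rules and allows the Yablo graph itself.

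Almost sure simplification of sentences goes back to Gaifman (1964) for pure sets and to Lynch (1980) for particular structures. Jaeger (1998) treats non-recursive relational networks on countable domains, and Koponen (2020) treats lifted networks on growing finite domains. Corollary 6(i) is a probabilistic counterpart of the generic predicate construction of Chatzidakis and Pillay (1998), which has the same hypothesis. Coding finite relations and arithmetic by random relations is a known technique (Compton et al., 1987).

Priors that give positive probability to every consistent recursively enumerable theory are also known (Garrabrant et al., 2016; see also Demski, 2012). What Theorem 5 adds is the characterization of the skeletons on which fair coins produce such a prior, and the equivalence with failure of existence.

Several proof ideas are borrowed. Lemma 7 combines the duality between covers and spread weights (Talagrand, 2010) with inverse probability weighting (Horvitz and Thompson, 1952). Lemma 10 uses sunflowers (Erdős and Rado, 1960) in the manner of Razborov (1985). Noisy measures are the sources of Santha and Vazirani (1986), indexed by an arbitrary countable linear order.

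## 6 Summary and Discussion

For counting rules, a numerical condition can replace the bound on causal depth. For Boolean variables, that condition is exact as a condition on ranges. For noisy theories with nested quantifiers, existence is guaranteed precisely when the skeleton has no clock.

These results concern existence only. Uniqueness can fail once infinite chains are allowed, as it does when each Boolean variable in a chain copies its parent. The construction passes to limits and supplies no inference algorithm. Acyclicity is assumed throughout.

## Appendix A: Proofs

### A.1. Approximation of Counts

Let $B$ be a countable set of variables with a linear order $\prec$, and let $0\le l_v(a)\le u_v(a)\le1$. Let $\mathcal M$ be the class of probability measures $\mu$ on $\prod_{v\in B}S_v$ for which

$$p_v(a):=\mu(X_v=a\mid X_w,\ w\prec v)\in[l_v(a),u_v(a)]\quad\text{almost surely.}$$

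By the monotone class theorem, this is equivalent to

$$l_v(a)\,\mu[t]\le\mu[t\cup\{(v,a)\}]\le u_v(a)\,\mu[t]\tag{3}$$

for all patterns $t$ on predecessors of $v$. Put $u(t)=\prod_{(v,a)\in t}u_v(a)$. Repeated use of (3) gives $\mu[t]\le u(t)$.

The next two lemmas assume that (2) holds with $Q=B$.

***Lemma 7:*** Let $\mathcal T$ be a set of nonempty patterns of size at most $k$. Then one of the following holds.

(i) There is a set $\mathcal G$ of nonempty patterns with $\sum_{s\in\mathcal G}u(s)<\infty$ such that every member of $\mathcal T$ contains a member of $\mathcal G$.

(ii) Under every $\mu\in\mathcal M$, infinitely many members of $\mathcal T$ hold almost surely.

***Proof:*** Call a literal *exceptional* if $u_v(a)>C\,l_v(a)$ or $u_v(a)=0$. By (2), the exceptional literals have finite total $u$-weight. List the members of $\mathcal T$ that contain no exceptional literal as $t_1,t_2,\dots$. Define successively

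$$w_i=\min_{\varnothing\ne s\subseteq t_i}\Big(u(s)-\sum_{j<i,\ t_j\supseteq s}w_j\Big),$$

and let $s_i$ attain the minimum. By induction, $w_i\ge0$ and

$$\sum_{j:\ t_j\supseteq s}w_j\le u(s)\quad\text{for every nonempty pattern }s,\tag{4}$$

with equality when $s$ is one of the $s_i$. Each $t_j$ has at most $2^k$ subpatterns. The distinct $s_i$ therefore have total $u$-weight at most $2^k\sum_jw_j$. If this is finite, the $s_i$ and the exceptional literals give (i).

Suppose instead that $\sum_jw_j=\infty$, and fix $\mu\in\mathcal M$. For a pattern $t$ without exceptional literals, put

$$Y_t=\prod_{(v,a)\in t}\frac{\mathbf 1\{X_v=a\}}{p_v(a)}.$$

Here $p_v(a)\ge u_v(a)/C>0$. The factor for the $\prec$-last variable of $t$ has conditional mean 1 given that variable's predecessors. Those predecessors determine all the other factors. Removing the factors one at a time gives $E\,Y_t=1$.

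If $t$ and $t'$ assign different values to some variable, then $Y_tY_{t'}=0$. Otherwise,

$$Y_tY_{t'}=Y_{t\cup t'}\prod_{(v,a)\in t\cap t'}p_v(a)^{-1}.$$

The mean of this product is 1 if $t\cap t'=\varnothing$, and at most $C^k/u(t\cap t')$ otherwise.

For a finite set $I$ of indices, let $M=\sum_{i\in I}w_i$ and $Z=\sum_{i\in I}w_iY_{t_i}$. Then $EZ=M$, and (4) gives

$$EZ^2\le M^2+\sum_{i\in I}w_i\sum_{\varnothing\ne s\subseteq t_i}\frac{C^k}{u(s)}\sum_{j:\ t_j\supseteq s}w_j\le M^2+(2C)^kM.$$

By Chebyshev's inequality, $\mu(Z=0)\le(2C)^k/M$ when $M>0$. Take $I=\{n,\dots,n'\}$ and let $n'\to\infty$. Almost surely some $t_i$ with $i\ge n$ holds. Since $n$ is arbitrary, (ii) follows. ■

***Lemma 8:*** For every count $N$ and every $\delta>0$, there is a function $N'$ of finitely many variables, with values in $\{0,1,\dots,\infty\}$, such that $\mu(N\ne N')\le\delta$ for all $\mu\in\mathcal M$.

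***Proof:*** Use induction on the width $k$. Empty patterns contribute a constant $c$, which settles $k=0$. For $k>0$, apply Lemma 7 to the set of nonempty patterns of $N$. In case (ii), take $N'=\infty$.

In case (i), choose $s(i)\in\mathcal G$ inside each nonempty $t_i$. Let $N_s$ count the patterns $t_i\setminus s$ over the indices with $s(i)=s$. It has width $k-1$, and

$$N=c+\sum_{s\in\mathcal G}\mathbf 1_{[s]}N_s,$$

where $0\cdot\infty=0$. Choose a finite $\mathcal G_0\subseteq\mathcal G$ whose complement has $u$-weight at most $\delta/2$. Under every $\mu\in\mathcal M$, discarding the other summands changes $N$ with probability at most $\delta/2$. By induction, the finitely many remaining $N_s$ can be approximated with total error probability at most $\delta/2$. ■

Call a $[0,1]$-valued function $f$ *$\mathcal M$-approximable* if, for every $\delta>0$, some $[0,1]$-valued function $f'$ of finitely many variables satisfies $\int|f-f'|\,d\mu\le\delta$ for all $\mu\in\mathcal M$. By Lemma 8, under (2) every $[0,1]$-valued function of finitely many counts is $\mathcal M$-approximable.

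### A.2. Proof of the Existence Theorem

Equation (1) is equivalent to the identities

$$\mu[t\cup\{(v,a)\}]=\int_{[t]}\kappa_v(a\mid x)\,d\mu\quad\text{for all patterns }t\text{ on }\mathrm{nd}(v).\tag{5}$$

Call a set of variables *ancestral* if it contains the parents of its members. Let $U$ and $B$ be disjoint, with $U$ and $U\cup B$ ancestral. Order $B$ linearly so that ancestors precede descendants. For an assignment $z$ to $U$, let $l^z_v(a)$ and $u^z_v(a)$ be the infimum and supremum of $\kappa_v(a\mid z,y)$ over assignments $y$ to $B$. Let $\mathcal M_z$ be the corresponding class of measures.

***Lemma 9:*** Suppose that, for every $z$ and every $v\in B$, the sum $\sum_au^z_v(a)$ is finite and each $\kappa_v(a\mid z,\cdot)$ is $\mathcal M_z$-approximable. Then every joint distribution $\mu_U$ on $U$ extends to a joint distribution on $U\cup B$.

***Proof:*** *Truncation.* Fix an assignment $y^0$ to $B$ and finite sets $F_n$ increasing to $B$. Given $z$, generate $Y$ from independent uniform random numbers $\xi_v$, one for each $v\in B$. First draw each $Y_v$ with $v\notin F_n$ from $\kappa_v(\cdot\mid z,y^0)$. Then draw the variables of $F_n$, in order, from $\kappa_v(\cdot\mid z,Y)$. Let $\nu^n_z$ be the law of $Y$.

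Each $Y_w$ is a measurable function of $\xi_w$ and of the coordinates of $z$ and $\xi$ at ancestors of $w$. This has two consequences.

(A) Under $\nu^n_z$, the law of $Y_v$ given its non-descendants in $B$ is $\kappa_v(\cdot\mid z,Y)$ if $v\in F_n$, and $\kappa_v(\cdot\mid z,y^0)$ otherwise. In particular, $\nu^n_z\in\mathcal M_z$.

(B) For a pattern $t$ on $B$, the function $z\mapsto\nu^n_z[t]$ is measurable and depends only on ancestors of the variables of $t$.

*Passage to a limit.* List the patterns on $B$ as $t_1,t_2,\dots$. The functions $z\mapsto(2^{-i}\nu^n_z[t_i])_i$ form a bounded sequence in the Hilbert space $L^2(\mu_U;\ell^2)$. Take a weakly convergent subsequence, apply Mazur's lemma, and then take an almost everywhere convergent subsequence. This gives finite convex combinations $\tilde\nu^n_z$ of the measures $\nu^j_z$, $j\ge n$, with coefficients independent of $z$. For $\mu_U$-almost every $z$, the numbers $\tilde\nu^n_z[t]$ converge for all $t$.

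Fix such a $z$. We have $\tilde\nu^n_z[t]\le u^z(t)$, and this bound is summable over the assignments to any finite set of variables. Each finite-dimensional marginal therefore converges in total variation to a probability distribution. By Kolmogorov's theorem, the limits are the marginals of a measure $\nu_z$. The inequalities (3) are preserved by convex combinations and limits, so $\tilde\nu^n_z$ and $\nu_z$ belong to $\mathcal M_z$.

The map $z\mapsto\nu_z$ is measurable, since its values on patterns are limits of measurable functions. Define $\mu(dz,dy)=\mu_U(dz)\,\nu_z(dy)$.

*Variables in $B$.* Let $v\in B$, and let $t$ be a pattern on $\mathrm{nd}(v)\cap B$. By (A), for all large $n$,

$$\tilde\nu^n_z[t\cup\{(v,a)\}]=\int_{[t]}\kappa_v(a\mid z,y)\,\tilde\nu^n_z(dy).$$

Replace the integrand by a function of finitely many variables, with error at most $\delta$ under every measure in $\mathcal M_z$. Letting $n\to\infty$ and then $\delta\to0$ gives the same identity for $\nu_z$. Integrating over any pattern on $U$ gives (5) at $v$.

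*Variables in $U$.* Let $v\in U$. Take patterns $s$ on $\mathrm{nd}(v)\cap U$ and $t$ on $\mathrm{nd}(v)\cap B$. The set $\mathrm{nd}(v)$ is ancestral. By (B), $\nu_z[t]$ therefore agrees almost everywhere with a function of the coordinates in $\mathrm{nd}(v)\cap U$. Equation (1) for $\mu_U$ now gives

$$\int_{[s]}\mathbf 1\{z_v=a\}\,\nu_z[t]\,d\mu_U=\int_{[s]}\kappa_v(a\mid z)\,\nu_z[t]\,d\mu_U.$$

This is (5) for $\mu$ at $v$. ■

***Proof of Theorem 1:*** We extend a joint distribution along an increasing transfinite sequence of ancestral sets, starting from the empty set. At a limit stage, take the union and apply Kolmogorov's theorem. Each instance of (5) concerns an earlier stage and so persists. It remains to enlarge an ancestral set $U\ne V$.

Suppose some $v\notin U$ has all its parents in $U$. Then Lemma 9 applies to $B=\{v\}$, because $\kappa_v(a\mid z,\cdot)$ is constant.

Otherwise, every variable outside $U$ has a parent outside $U$. In particular, $U$ contains all the well-founded variables. Let $Q_1,Q_2,\dots$ list the admissible sets, padded with empty sets if necessary. For $v\notin U$, let $B_v$ consist of $v$ and its ancestors outside $U$.

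We claim that some $B_v$ is contained in some $Q_m$. If not, then from any variable outside $U$ and for any $m$, we can step to a parent $v\notin U$ and follow parents to a member of $B_v\setminus Q_m$. Repeat this, using each $m$ infinitely often. The result is an infinite ancestor chain with no tail in any $Q_m$, contrary to hypothesis.

Take $B=B_v\subseteq Q_m$, so that $U\cup B$ is ancestral. Fix an assignment $z$ to $U$. One of 3a and 3b holds for its restriction to the well-founded variables.

In case 3a, the assignments to $B$ form a compact space. Each local probability is then a uniform limit of functions of finitely many variables, and each sum $\sum_a u^z_w(a)$ has finitely many terms.

In case 3b, fixing further variables turns counts into counts. It also shrinks the intervals $[l_w(a),u_w(a)]$, which preserves (2). Lemma 8 gives approximability. Moreover, $\sum_au^z_w(a)<\infty$ follows from (2) and $\sum_al^z_w(a)\le1$.

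The hypotheses of Lemma 9 thus hold for every $z$, and the distribution extends to $U\cup B$. ■

### A.3. Proofs of Theorem 3 and Proposition 4

Let $G_1,G_2,\dots$ be events and put $H_j=\bigcup_{i>j}G_i$. No probability measure satisfies both

$$\sum_j\mu(G_j\cap H_j)<\infty\qquad\text{and}\qquad\mu(G_j^c\cap H_j^c)\le e^{-1}\ \text{ for all }j.\tag{6}$$

Indeed, if infinitely many $G_j$ occur, then so do infinitely many $G_j\cap H_j$. By the first condition and the Borel–Cantelli lemma, this has probability zero. Hence $\mu(G_j^c\cap H_j^c)\to1$, which contradicts the second condition.

Both constructions use disjoint finite blocks $B_1,B_2,\dots$ of variables. The parents of a variable in $B_j$ are all variables in the blocks $B_i$ with $i>j$. By (1), under any joint distribution the variables of $B_j$ are conditionally independent given those blocks.

***Proof of Theorem 3:*** Condition (ii) implies (2), because shrinking the intervals preserves (2). The variables that are not well-founded then form an admissible set, and Theorem 1 gives (i).

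Suppose (ii) fails. Both sums are nonincreasing in $C$, so one of them diverges for every $C$. After exchanging the truth values if necessary, it is the first. We can then choose disjoint finite blocks such that $\beta_n>2^j\alpha_n$ for $n\in B_j$, and $1\le\sum_{n\in B_j}\beta_n\le2$.

Let $G_j$ be the event that some variable of $B_j$ is true. For $n\in B_j$, make $X_n$ true with probability $\alpha_n$ on $H_j$ and $\beta_n$ off $H_j$. Make every remaining $X_n$ a root with probability $\alpha_n$. A joint distribution would satisfy

$$\mu(G_j\cap H_j)\le2^{1-j},\qquad \mu(G_j^c\cap H_j^c)\le\prod_{n\in B_j}(1-\beta_n)\le e^{-1}.$$

These are the incompatible conditions (6). ■

***Proof of Proposition 4:*** Let $B_j$ consist of $2^j$ disjoint groups of $j$ variables. Let $G_j$ be the event that one of these groups is entirely true. Make each variable of $B_j$ true with probability 1/3 on $H_j$ and 2/3 off $H_j$. A joint distribution would satisfy

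$$\mu(G_j\cap H_j)\le(2/3)^j,\qquad\mu(G_j^c\cap H_j^c)\le\big(1-(2/3)^j\big)^{2^j}\le e^{-1}.$$

These are again the conditions (6). ■

### A.4. Properties of Noisy Measures

Write $\approx$ for agreement outside a negligible set. Countable unions of negligible sets are negligible. We use three further facts.

**(F1)** Among infinitely many nonempty patterns of bounded size on pairwise disjoint sets of atoms, at least one holds, outside a negligible set.

To see this, apply Lemma 7 with $l=\varepsilon$, $u=1$ and $C=1/\varepsilon$. Alternative (i) would require a finite $\mathcal G$, which disjointness rules out.

**(F2)** Let $J$ be a ternary random symbol. Outside a negligible set, every binary relation on every finite subset of $A$ is the restriction of $J(z,\cdot,\cdot)$ for some $z$.

This follows from (F1). Formulas can therefore quantify over binary relations on finite definable sets. In particular, they can compare the sizes of two such sets by asserting the existence of an injection.

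**(F3)** Form a new world by reading the atoms of the old one along a fixed injective map, possibly reversing one fixed atom. Preimages of negligible sets under this operation are negligible.

Indeed, the operation sends noisy measures to noisy measures. One pulls back the order and notes that conditioning on fewer atoms preserves the bounds.

***Lemma 10:*** For every set $\mathcal T$ of patterns of size at most $k$ on the atoms, there is a finite set $\mathcal T^*$ of patterns of size at most $k$ such that $\bigcup_{t\in\mathcal T}[t]\approx\bigcup_{t\in\mathcal T^*}[t]$.

***Proof:*** Perform the following step for $j=k-1,\dots,0$. Call a pattern of size $j$ *heavy* if infinitely many members of the current family contain it. Delete all members that contain a heavy pattern, and insert the heavy patterns.

Before step $j$, every pattern of size greater than $j$ lies in only finitely many members. This is true initially, and step $j$ extends it to size $j$. At the end, the empty pattern lies in only finitely many members, so the family is finite.

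Let $s$ be heavy at step $j$. By the property just stated, each atom outside $s$ occurs in only finitely many members that contain $s$. We can therefore choose infinitely many members $t\supsetneq s$ whose remainders $t\setminus s$ use disjoint sets of atoms. By (F1), $[s]$ is contained in the old union up to a negligible set. Conversely, each deleted pattern implies an inserted one. Every step thus preserves the union up to $\approx$. ■

Call a formula *local* if all its instances are local. The finite Boolean function representing a local sentence is unique as a function on worlds, since every pattern has positive $\lambda$-probability. Call an atom *essential* if this function depends on it. Essential atoms belong to symbols occurring in the sentence, because reversing any other atom preserves both the sentence and $\lambda$. The *support* of the sentence is the finite set of elements that occur as arguments of essential atoms.

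***Lemma 11:*** If $\varphi(y)$ is local, then the relation "$d$ is in the support of $\varphi(b)$" is coin-definable.

***Proof:*** Choose an injection $R\mapsto R'$ on the random symbols that raises each arity by one. Let $\varphi^z$ be $\varphi$ with each $R(\cdot)$ replaced by $R'(z,\cdot)$. Let $\varphi^{z,R,\bar c}$ be the same formula with the value of $R'(z,\bar c)$ reversed. The reversal is expressed using equality with $\bar c$.

By (F3), outside one negligible set these formulas evaluate the Boolean function for $\varphi(b)$ on the $z$th copy of the atoms, without and with the reversal. By (F1), outside a negligible set every pattern occurs in some copy. Hence $R(\bar c)$ is essential exactly when

$$\exists z\,\neg\big(\varphi^z(b)\leftrightarrow\varphi^{z,R,\bar c}(b)\big).$$

Quantify over the tuples $\bar c$ containing $d$, and take the disjunction over the finitely many random symbols of $\varphi$. ■

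### A.5. Proofs of Theorem 5 and Corollary 6

***Proof of Theorem 5:*** The implication (a)⇒(b) is immediate.

**(d)⇒(c).** Atomic formulas are local, and Boolean operations preserve locality. It suffices to show that $\exists y\,\varphi(y)$ is local whenever $\varphi(y)$ is, with any other free variables replaced by parameters.

Let $n(b)$ be the size of the support of $\varphi(b)$. By Lemma 11 and (F2), some formula $\beta(b,c)$ coin-defines the relation $n(b)\le n(c)$. Put

$$\psi(c)=\exists y\,\big(\varphi(y)\wedge\beta(y,c)\big).$$

Then $\psi(c)\approx\bigvee_{n(b)\le n(c)}\varphi(b)$. The formula $\varphi$ has finitely many random symbols, so this event is, up to $\approx$, a union of patterns of bounded size. By Lemma 10, $\psi$ is local. The support of $\psi(c)$ depends only on $n(c)$. Call it $D_{n(c)}$, and put $D=\bigcup_cD_{n(c)}$.

Suppose $D$ is infinite. The map $r(d)=\min\{n(c):d\in D_{n(c)}\}$ is finite-to-one. For $d,d'\in D$, we have $r(d)\le r(d')$ exactly when

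$$\forall c'\,\Big(d'\in D_{n(c')}\to\exists c\,\big(d\in D_{n(c)}\wedge n(c)\le n(c')\big)\Big).$$

Lemma 11, applied to $\psi$, shows that $D$ and this relation are coin-definable. So $r$ is a clock, contrary to (d).

Thus $D$ is finite. Up to $\approx$, all the events $\psi(c)$ depend on one finite set of atoms. So does their union, which agrees with $\exists y\,\varphi(y)$ outside a negligible set.

**(c)⇒(a).** Apply Lemma 9 with $U=\varnothing$ and $B=V$. By 5a, every measure in the corresponding class $\mathcal M$ becomes noisy when independent fair coins are supplied for the unused symbols. By 5b and (c), each local distribution therefore equals a fixed function of finitely many variables, almost surely under every measure in $\mathcal M$. The hypotheses of the lemma hold.

**(b)⇒(d).** Suppose $r:D\to\mathbb N$ is a clock, and let $\theta$ be a formula that defines its order relation. Make the atoms of $J$ and of the random symbols in $\theta$ fair-coin roots. Take a new unary symbol $X$, and make $X(d)$ a fair-coin root for $d\notin D$. Put

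$$T_n=\sum_{d\in D,\ r(d)\le n}(2X(d)-1),\qquad H=\{T_n\to+\infty\}.$$

For $d\in D$, the parents of $X(d)$ are the atoms $X(d')$ with $r(d')>r(d)$. Make $X(d)$ true with probability 1/3 on $H$ and 2/3 off $H$. Changing finitely many atoms does not affect $H$, so this probability depends only on the parents. The graph is acyclic.

Since the $T_n$ are integers, $H$ is equivalent to the following statement: for every $w\in D$, we have $T_{r(y)}>T_{r(w)}$ for all $y\in D$ with $r(y)$ sufficiently large. The inequality compares the numbers of true and false atoms $X(d)$ with $r(w)<r(d)\le r(y)$. By (F2), $H$ agrees with a sentence outside a negligible set. Membership in $D$ is expressed by $\theta(d,d)$. The network is therefore a finite noisy first-order theory.

Suppose it has a joint distribution $\mu$. Let $t$ be a pattern on the atoms $X(d)$, $d\in D$, with $i$ true and $j$ false literals. Apply (1) repeatedly, each time removing an atom whose value of $r$ is least. This gives

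$$\mu(H\cap[t])=\mu(H)\,(1/3)^i(2/3)^j.$$

If $\mu(H)>0$, these atoms are independent given $H$, each with probability 1/3. The strong law of large numbers then gives $T_n\to-\infty$ almost surely on $H$, which is impossible. Likewise, if $\mu(H^c)>0$, the atoms are independent given $H^c$ with probability 2/3, and $T_n\to+\infty$ almost surely on $H^c$. This too is impossible. Hence (b) fails.

**(c)⇒(e).** Suppose a universal prior exists. Let $\varphi$ say that its formulas define a linear order with a first element in which every element has an immediate successor. Then $\lambda(\varphi)>0$.

Take new unary symbols $P$ and $P'$. Let $\psi$ say that $\varphi$ holds, that the order has a first element satisfying $P\vee P'$, and that this element satisfies $P\wedge P'$. Condition on all atoms other than those of $P$ and $P'$. Where $\varphi$ holds, the order begins with a copy of $\mathbb N$, so $\psi$ has conditional probability 1/3. But the conditional probability of a local sentence is almost surely a dyadic rational. Hence (c) fails.

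**(e)⇒(d), and the final assertion.** Suppose $r:D\to\mathbb N$ is a clock. We construct the prior under $\lambda$.

List the nonempty level sets of $r$ in increasing order as $E_0,E_1,\dots$. For a new binary symbol $K$, put $c_i(d)=|\{y\in E_i:K(d,y)\}|$. For $d\ne d'$, the events $c_i(d)=c_i(d')$ are independent and have probability at most 1/2. Almost surely, therefore, the sequences $(c_i(d))_i$ are all distinct.

Order $D$ by $r$, and break ties lexicographically by these sequences. This order has the type of $\mathbb N$ and is definable by (F2). Addition and multiplication on it are also definable by (F2), since each instance of their recursive definitions is witnessed by a function on a finite initial segment.

Read a new unary symbol $P$ along this order. Its values are independent fair bits. Almost surely they begin with $1^n0e$ for a unique $n$ and a unique string $e$ of length $n$. Each such $e$ has probability $2^{-2n-1}$, and its numerical code is definable from $P$ and the arithmetic.

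We now use the arithmetized completeness theorem (Hilbert and Bernays, 1939) in its uniform form. For a finite language $L$, there are arithmetical formulas with a parameter $e$ that define an $L$-structure on a nonempty subset of $\mathbb N$. This structure satisfies the sentences enumerated by program $e$ whenever they are consistent. Uniformity holds because Henkin's construction is computable from the halting problem, uniformly in $e$. A one-element structure is used when the sentences are inconsistent.

Interpret these formulas in $D$ with the random $e$. The result is a fair-coin prior with the stated lower bound. It is universal, because every single sentence is enumerated by some program. In particular, (e) fails. ■

***Proof of Corollary 6:*** (i) Projection to coordinates extends uniform finiteness from sets of elements to sets of tuples. The quantifier "there are infinitely many" is therefore expressible in $A$. A pattern of bounded size over finitely many random symbols can be coded by a tuple of bounded length and a label from a finite set, with finitely many codes for each pattern.

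We show by induction that, for each formula $\varphi(\bar x)$,

$$\varphi(\bar a)\approx\bigcup_{t\in\mathcal T(\bar a)}[t],$$

where $\mathcal T(\bar a)$ is a finite family of patterns of bounded size, definable in $A$ uniformly in $\bar a$. Atomic formulas and disjunctions are immediate.

For negation, uniform finiteness bounds the number of atoms that occur in $\mathcal T(\bar a)$. Take the complete assignments to those atoms that contain no member of $\mathcal T(\bar a)$.

For an existential quantifier, apply the procedure of Lemma 10 to $\bigcup_b\mathcal T(\bar a,b)$. Each of its finitely many steps is uniformly definable using "there are infinitely many." This completes the induction and proves (c).

(ii) Suppose a clock is defined with parameters from a finite set $F$. An automorphism fixing $F$ pointwise acts on worlds and preserves $\lambda$. It therefore preserves the relation that the defining formula almost surely defines. It then preserves the number of $d'$ with $r(d')\le r(d)$, and so maps each level set of $r$ to itself. All of the infinitely many elements of $D$ thus have finite orbits, contrary to hypothesis. This proves (d). ■

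## References

Chatzidakis, Z. and Pillay, A., 1998. "Generic Structures and Simple Theories." *Annals of Pure and Applied Logic*, **95**.

Compton, K.J., Henson, C.W., and Shelah, S., 1987. "Nonconvergence, Undecidability, and Intractability in Asymptotic Problems." *Annals of Pure and Applied Logic*, **36**.

Demski, A., 2012. "Logical Prior Probability." *Fifth Conference on Artificial General Intelligence*.

Erdős, P. and Rado, R., 1960. "Intersection Theorems for Systems of Sets." *Journal of the London Mathematical Society*, **35**.

Ferreira, R.F., Gallo, S., and Paccaut, F., 2019. "Non-regular g-measures and Variable Length Memory Chains." arXiv:1907.02442.

Gaifman, H., 1964. "Concerning Measures in First Order Calculi." *Israel Journal of Mathematics*, **2**.

Gallo, S. and Paccaut, F., 2013. "On Non-regular g-measures." *Nonlinearity*, **26**.

Garrabrant, S., Benson-Tilsen, T., Critch, A., Soares, N., and Taylor, J., 2016. "Logical Induction." arXiv:1609.03543.

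Hilbert, D. and Bernays, P., 1939. *Grundlagen der Mathematik*, Vol. II. Berlin: Springer.

Horvitz, D.G. and Thompson, D.J., 1952. "A Generalization of Sampling without Replacement from a Finite Universe." *Journal of the American Statistical Association*, **47**.

Jaeger, M., 1998. "Reasoning About Infinite Random Structures with Relational Bayesian Networks." *Proceedings of KR '98*.

Keane, M., 1972. "Strongly Mixing g-measures." *Inventiones Mathematicae*, **16**.

Koponen, V., 2020. "Conditional Probability Logic, Lifted Bayesian Networks and Almost Sure Quantifier Elimination." arXiv:2004.01649.

Laskey, K.B., 2006. *First-Order Bayesian Logic*. Manuscript, George Mason University (date approximate).

Lynch, J.F., 1980. "Almost Sure Theories." *Annals of Mathematical Logic*, **18**.

Milch, B., Marthi, B., Sontag, D., Russell, S., Ong, D.L., and Kolobov, A., 2005. "Approximate Inference for Infinite Contingent Bayesian Networks." *Proceedings of AISTATS*.

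Pfeffer, A. and Koller, D., 2000. "Semantics and Inference for Recursive Probability Models." *Proceedings of AAAI*.

Rabern, L., Rabern, B., and Macauley, M., 2013. "Dangerous Reference Graphs and Semantic Paradoxes." *Journal of Philosophical Logic*, **42**.

Razborov, A.A., 1985. "Lower Bounds on the Monotone Complexity of Some Boolean Functions." *Doklady Akademii Nauk SSSR*, **281**.

Santha, M. and Vazirani, U.V., 1986. "Generating Quasi-random Sequences from Semi-random Sources." *Journal of Computer and System Sciences*, **33**.

Singla, P. and Domingos, P., 2007. "Markov Logic in Infinite Domains." *Proceedings of UAI*. arXiv:1206.5292.

Talagrand, M., 2010. "Are Many Small Sets Explicitly Small?" *Proceedings of STOC*.

Wu, Y., Srivastava, S., Hay, N., Du, S.S., and Russell, S., 2018. "Discrete-Continuous Mixtures in Probabilistic Programming: Generalized Semantics and Inference Algorithms." *Proceedings of ICML*. arXiv:1806.02027.

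Yablo, S., 1993. "Paradox without Self-Reference." *Analysis*, **53**.

Zeng, Q., 2026. "A Note on Dangerous Acyclic Digraphs without Finitary Yablo Minors." arXiv:2612.14981.
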